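# Global Convergence Beyond the Neural Tangent Kernel by Tuning Frequency Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Sobolev-norm loss functions tune the frequency bias of neural networks in the Neural Tangent Kernel regime, where training is essentially linear. We show that they also yield global convergence in the nonlinear mean-field regime. Consider a 2-layer ReLU network with unit-norm hidden weights, and train both layers by noiseless gradient descent from a random initialization. For every smooth even target whose outputs sum to one, a suitable $H^{d/2+1}$ loss decays like $\mathcal O(1/t)$. For an arbitrary smooth even target, the same holds for the $L^2$ loss, and for every $H^s$ loss with $s\le d/2+1$, once one auxiliary output is trained to be constant. In fixed dimension, the width, the number of iterations, and the number of nonuniform samples are polynomial in the inverse accuracy.

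## 1 Introduction

Neural networks (NNs) tend to fit the low frequencies of a target before the high ones (Rahaman et al., 2019). The Neural Tangent Kernel (NTK) explains this through the decay of its eigenvalues (Jacot et al., 2018; Basri et al., 2019). Yu, Yang, and Townsend (2023) turned the explanation into a design principle. They used quadrature to make the loss rotation invariant despite nonuniform data, and a Sobolev norm to prescribe how fast each frequency is learned. Their theory, like that of Cocola and Hand (2020) for Sobolev training, requires the weights to stay close to their initial values.

We ask what such losses achieve when the weights move. In the mean-field scaling (Mei et al., 2018; Chizat and Bach, 2018), a 2-layer NN on the sphere $\mathbb S=\mathbb S^{d-1}$ is

$$
\mathcal N(x)=\frac1m\sum_{r=1}^m a_r\,\mathrm{ReLU}(w_r^\top x),\qquad a_r\in\mathbb R^q,\quad w_r\in\mathbb S. \tag{1}
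$$

Here the tangent kernel changes during training at every width, and convergence itself is in question. Chizat and Bach (2018) showed that *if* the infinite-width flow converges, then its limit is optimal; see Petit et al. (2026) for extensions. Rates are known when noise is injected (Chizat, 2022; Nitanda et al., 2022), when the output layer is eliminated by exact minimization (Barboni et al., 2025), and for special targets (Javanmard et al., 2020; Mahankali et al., 2023).

For general smooth targets, the closest result is due to Chizat, Colombo, Colombo, and Fernández-Real (2026). They obtain a polynomial rate for the $L^2$ loss at infinite width, provided that the output weights have one sign, the target is shifted by a large constant, and the initial loss is already small. Their Remark 1.8 identifies signed weights as a harder problem. Their global theorem concerns the Coulomb discrepancy between probability measures. Glasgow and Bruna (2026) pass from infinite to finite width, but assume that the infinite-width loss decays fast enough.

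We study the finite network directly. Gradient descent cannot expand volume in parameter space for long, except on a very small set of initializations. For a rotation-invariant loss, the rate of expansion is essentially a Sobolev norm of the residual, one order higher than the loss. Random initialization therefore forces the residual to be smooth. At the order $s_*=d/2+1$, this smoothness rules out states in which only part of the target has been learned.

**Contributions.**

(1) For an $H^{s_*}$ loss, Theorem 1 gives global convergence at a polynomial rate from a mean-zero initialization of any scale. Both layers use the same step size, the output weights are signed, and there is no noise or weight decay. To our knowledge, this is the first such guarantee at polynomial width for a general class of smooth targets.

(2) Theorem 2 covers the $H^s$ losses of Yu et al. for all $s\le s_*$, including $L^2$. It adds one output with a constant label.

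(3) Theorem 3 and Corollary 1 transfer these results to nonuniform data.

## 2 Preliminaries and notation

Let $d\ge2$, let $\sigma$ be the uniform probability measure on $\mathbb S$, and let $Y_{\ell,p}$ be real spherical harmonics that are orthonormal in $L^2(\sigma)$. We write $\hat g_{\ell,p}=\int gY_{\ell,p}\,d\sigma$ and $\|g\|_{H^s}^2=\sum(1+\ell)^{2s}|\hat g_{\ell,p}|^2$. The Funk–Hecke formula gives

$$
\widehat{\mathcal N}_{\ell,p}=\frac{\lambda_\ell}{m}\sum_{r=1}^m a_rY_{\ell,p}(w_r), \tag{2}
$$

where $\lambda_0>0$ and $|\lambda_\ell|\asymp(1+\ell)^{-s_*}$ for all even $\ell$ (Bach, 2017).

The odd part of (1) is linear, so we consider even targets; Section 5 explains how biases remove this restriction. An even $g\in H^{d+3}$ has a unique even *density* $f$ with

$$
g(x)=\int\mathrm{ReLU}(w^\top x)f(w)\,d\sigma(w),\qquad \hat f_{\ell,p}=\hat g_{\ell,p}/\lambda_\ell .
$$

By Sobolev embedding, $\|f\|_{C^2}\le C\|g\|_{H^{d+3}}$.

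Fix an integer frequency cutoff $L$. The $H^s$ loss of Yu et al., with exact integrals and on even degrees, is

$$
\Phi_s(\mathcal N,g)=\frac12\sum_{\ell\le L,\ \ell\text{ even}}(1+\ell)^{2s}\sum_p|\widehat{\mathcal N}_{\ell,p}-\hat g_{\ell,p}|^2 .
$$

We also need a particular version of the $H^{s_*}$ loss. Fix a smooth $\zeta\ge0$ that is supported in $[-1,1]$ and equals $1$ near $0$. Let $J$ be the integral operator with kernel proportional to $\zeta(L\operatorname{dist}(x,w))$, normalized by $J1=1$, where $\operatorname{dist}$ is the geodesic distance. Its eigenvalues $\chi_\ell\in[-1,1]$ satisfy

$$
\chi_\ell\ge\tfrac12\quad(\ell\le L),\qquad |\chi_\ell|\le C_i(L/\ell)^{2i}\quad(\ell,i\ge1). \tag{3}
$$

For the first bound, Bernstein's inequality shows that the zonal harmonic with value $1$ at its pole is at least $1-\ell^2\vartheta^2/2$ at angle $\vartheta$. For the second, apply $\Delta^i$ to the kernel. We define

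$$
\Phi_*(\mathcal N,g)=\frac12\sum_{\ell\le L^2,\ \ell\text{ even}}\frac{\chi_\ell^2}{\lambda_\ell^2}\sum_p|\widehat{\mathcal N}_{\ell,p}-\hat g_{\ell,p}|^2 .
$$

These weights do not depend on $g$, and they are comparable to $(1+\ell)^{2s_*}$ for $\ell\le L$.

All parameters are initialized independently. Each $w_r$ is uniform on $\mathbb S$, and each $a_r$ is uniform on $\bar a+[-\kappa,\kappa]^q$, where $\kappa>0$ is arbitrary. Given a loss $\Phi$, gradient descent updates

$$
a_r\leftarrow a_r-\eta m\nabla_{a_r}\Phi,\qquad
w_r\leftarrow\frac{w_r-\eta m\nabla_{w_r}\Phi}{|w_r-\eta m\nabla_{w_r}\Phi|}, \tag{4}
$$

where $\nabla_{w_r}$ is the gradient on the sphere. We write $\mathcal N_k$ for the NN after $k$ iterations. Throughout,

$$
m\ge L^{d+3},\qquad \eta=L^{-(6d+9)},\qquad t_k=k\eta. \tag{5}
$$

## 3 Global convergence with a Sobolev-norm loss function

Our first result says that training with $\Phi_*$ succeeds whenever the density of the target has no zero.

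**Theorem 1.** Let $g:\mathbb S\to\mathbb R^q$ be even with $\|g\|_{H^{d+3}}\le A$, and suppose its density satisfies $|f|\ge1/A$ everywhere. Initialize with $\bar a=0$ and train with $\Phi_*(\mathcal N,g)$ by (4) and (5). There are $C$ and $L_0$, depending only on $d,q,A,\kappa$, such that for $L\ge L_0$, with probability at least $1-e^{-L}$,

$$
\Phi_*(\mathcal N_k,g)\le\frac C{t_k},\qquad \|\mathcal N_k-g\|_{L^\infty}\le\frac C{\sqrt{t_k}},\qquad 1\le t_k\le L^2 .
$$

The hypothesis on $f$ is automatic in two basic cases, after enlarging $A$. If $v^\top g\equiv1$ for some vector $v$, then $v^\top f\equiv1/\lambda_0$, so $|f|\ge1/(\lambda_0|v|)$. This covers every smooth even vector of class probabilities. It also covers every smooth even regression target after we append an output with label $1$. The other coordinates of $f$ may be large and may change sign.

Uniform error $\epsilon$ is thus reached with $\mathcal O(\epsilon^{-(d+3)})$ neurons in $\mathcal O(\epsilon^{-(6d+11)})$ iterations. The training is not in the NTK regime. The trace of the hidden-layer tangent kernel is proportional to $m^{-1}\sum|a_r|^2$. This starts below $q\kappa^2$ and ends above $(\|g\|_{L^\infty}-C/L)^2$, whatever the width.

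The proof is in the supplementary material. To describe it, let $u$ be the smoothed density of the NN, so that the loss is roughly $\frac12\|u-f\|_{L^2}^2$. When the gradient in the output weights is small, $u-f$ is small wherever there are neurons. At most points, therefore, either $u\approx f$ or $u\approx0$. The volume bound controls $\|\nabla(u-f)\|_{L^2}$, and since $f$ has no zero, it prevents $u$ from jumping between these alternatives. The initial decrease of the loss then excludes $u\approx0$.

Several ingredients have precedents. The volume bound is a pathwise, discrete-time form of the joint-entropy argument of Banerjee et al. (2025) for Stein variational gradient descent. Gradient bounds from entropy are classical for mollified porous medium equations (Lions and Mas-Gallic, 2001; Carrillo et al., 2019). The exclusion of jumps follows De Giorgi's level-set argument, and the final step is of Łojasiewicz type.

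## 4 Global convergence with an $L^2$-based or $H^s$-based loss function

One may prefer a smaller $s$, for example to suppress oscillatory noise. It is enough to apply $\Phi_*$ to a single extra output, which we call the *anchor*. Write $\mathcal N=(\mathcal N^0,\mathcal N^1)$, where $\mathcal N^0$ is scalar and $\mathcal N^1$ has $q-1$ components.

**Theorem 2.** Let $s\le s_*$, let $g:\mathbb S\to\mathbb R^{q-1}$ be even with $\|g\|_{H^{d+3}}\le A$, and let $\beta\ge\|g\|_{H^s}+1/A$. Initialize with $\bar a=(\beta,0,\dots,0)$ and train by (4) and (5) with

$$
\Phi(\mathcal N)=\Phi_s(\mathcal N^1,g)+\Phi_*(\mathcal N^0,\lambda_0\beta).
$$

There are $C$ and $L_0$, depending only on $d,q,A,\kappa,s,\beta$, such that for $L\ge L_0$, with probability at least $1-e^{-L}$,

$$
\Phi(\mathcal N_k)\le C/t_k,\qquad 1\le t_k\le L^2 .
$$

If $s\ge0$, then also $\|\mathcal N_k^1-g\|_{L^2}^2\le C/t_k$ in this range.

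No sign or nonvanishing condition is placed on the density of $g$. Unlike a fixed ridge or entropy penalty, the anchor term does not displace the solution, since both terms of the loss become small. Its role is to keep neurons available throughout the sphere. Xie et al. (2017) observed that well-spread neurons make stationary points nearly optimal. Here the required spread is proved along the trajectory.

## 5 Training with nonuniform data

Suppose that the target is known only through labels $y_i=g(x_i)$, $1\le i\le n$. Let $c_i$ be the $\sigma$-measure of the Voronoi cell of $x_i$, and let $\varrho=\max_x\min_i\operatorname{dist}(x,x_i)$. The data may be arbitrarily clustered, and the quadrature rule need not be exact on any nonconstant polynomial.

**Theorem 3.** There is $M=M(d)$ such that, if $\varrho\le L^{-3M}$, then Theorems 1 and 2 remain true after either of the following changes.

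(a) Each $\hat g_{\ell,p}$ is replaced by $\sum_ic_iy_iY_{\ell,p}(x_i)$, while $\widehat{\mathcal N}_{\ell,p}$ is evaluated by (2).

(b) The data set is symmetric under $x\mapsto-x$, the activation is $\mathrm{ReLU}_\tau(z)=(z+\sqrt{z^2+\tau^2})/2$ with $\tau=L^{-M}$, and the coefficients of both the target and the NN are computed by quadrature.

In case (b), the loss is a quadratic form in the residuals at the data, as in Yu et al. Symmetry can always be arranged by adding the pairs $(-x_i,y_i)$. If the data are sampled from a density that is bounded below, polynomially many samples in $L$ meet the condition on $\varrho$ with high probability.

Data that do not cover the sphere can be handled by interpolation.

**Corollary 1.** Let $x_1,\dots,x_n\in\mathbb S$ be arbitrary and let $y_i=g(x_i)$, where $g$ is even and $\|g\|_{H^{d+3}}\le A$. Let $\tilde g$ be the even interpolant of least $H^{d+3}$ norm, and train as in Theorem 1 with target $(1,\tilde g)$. For $L\ge L_0$, with probability at least $1-e^{-L}$, the NN at time $t_k=L^2$ satisfies

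$$
|\mathcal N_k^1(x)-g(x)|\le C\big(L^{-1}+\min_i\operatorname{dist}(x,x_i)\big),\qquad x\in\mathbb S.
$$

Here $C$ and $L_0$ do not depend on the number or positions of the data.

The map $x\mapsto(x,1)/|(x,1)|$ sends a ball in $\mathbb R^{d-1}$ into a compact subset of an open hemisphere, from which every smooth function has a smooth even extension. Corollary 1 therefore also applies to NNs with trained biases and arbitrary smooth targets on a ball.

## 6 Discussion

The order $s=d/2$ flattens the spectrum of the full NTK. The order $s_*=d/2+1$ flattens the part that comes from the output layer, and this second order is the one that controls the nonlinear dynamics in our proof.

The results have limits. We do not prove convergence for the $L^2$ loss without an anchor. The proof needs a twice differentiable loss, which is why Theorem 3(b) rounds the ReLU. The exponents grow with $d$, and the constants from the proof are at least exponential in the size of the target. The theorems concern optimization and claim no statistical advantage over kernel methods.

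## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.
- R. Barboni, G. Peyré, F.-X. Vialard. Ultra-fast feature learning for the training of two-layer neural networks in the two-timescale regime. arXiv:2504.18208, 2025.
- R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.
- J. A. Carrillo, K. Craig, F. S. Patacchini. A blob method for diffusion. *Calc. Var. PDE*, 2019.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *TMLR*, 2022.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
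- L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- J. Cocola, P. Hand. Global convergence of Sobolev training for overparameterized neural networks. arXiv:2006.07928, 2020.
- M. Glasgow, J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010, 2026.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- A. Javanmard, M. Mondelli, A. Montanari. Analysis of a two-layer neural network via displacement convexity. *Ann. Statist.*, 2020.
- P.-L. Lions, S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris*, 2001.
- A. Mahankali, J. HaoChen, K. Dong, M. Glasgow, T. Ma. Beyond NTK with vanilla gradient descent. *NeurIPS*, 2023.
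- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.
- R. Petit, C. Poon, G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
- N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.
- B. Xie, Y. Liang, L. Song. Diverse neural network learns true target functions. *AISTATS*, 2017.
- A. Yu, Y. Yang, A. Townsend. Tuning frequency bias in neural network training with nonuniform data. *ICLR*, 2023. arXiv:2205.14300.

# Supplementary Material

Appendix A sets up a framework that contains both convergence theorems. Appendix B proves the volume bound, and Appendix C estimates the residual. Theorems 1 and 2 are proved in Appendix D, and the results on nonuniform data in Appendix E.

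## A A common setting

Put $h=1/L$. Constants $c,C>0$ depend only on the parameters listed in the theorems, and $h$ is assumed small in terms of them. Function norms are taken with respect to $\sigma$.

We split the outputs into an anchor block, with superscript $0$, and a free block, with superscript $1$.

- In Theorem 1, all outputs belong to the anchor block, and we set $s=s_*$.
- In Theorem 2, $f^0\equiv\beta$ and $f^1$ is the density of $g$.

In both cases $\|f\|_{C^2}\le C$, and $|f^0|\ge5b$ for a constant $b>0$.

Let $T$ be the identity on the anchor block. On the free block, let it multiply degree $\ell$ by $|\lambda_\ell|(1+\ell)^s/\chi_\ell$ for even $\ell\le L$, and by zero otherwise. Then $T$ is self-adjoint and commutes with $J$ and $\Delta$. By (3) and $s\le s_*$, its norm on $L^2$ is at most $C$.

For parameters $W=(a_r,w_r)_{r\le m}$ in the manifold $\mathcal M=(\mathbb R^q\times\mathbb S)^m$, define

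$$
\nu=\frac1m\sum_ra_r\frac{\delta_{w_r}+\delta_{-w_r}}2,\qquad e=TJ(\nu-f),\qquad \varphi=JTe .
$$

The functions $e$ and $\varphi$ are smooth and even. By (2), $\frac12\|e\|_2^2$ is the loss in either theorem, with the cutoff $\ell\le L^2$ in $\Phi_*$ removed. It has the form

$$
\frac1{2m^2}\sum_{r,r'}a_r^\top K(w_r,w_{r'})a_{r'}-\frac1m\sum_ra_r^\top F(w_r)+F_0, \tag{6}
$$

where $K$ takes values in the diagonal $q\times q$ matrices and $F_0$ is a constant. The definition of $J$ gives

$$
\|\nabla_w^iJ\delta_w\|_2\le Ch^{-(d-1)/2-i},\qquad i=0,1,2. \tag{7}
$$

Hence $\|K\|_{C^2}+\|F\|_{C^2}\le Ch^{-(d+1)}$ and $\|\varphi\|_\infty\le Ch^{-(d-1)/2}\|e\|_2$.

We call a loss $\Phi\ge0$ *admissible* if it has the form (6) with smooth coefficients $\tilde K,\tilde F,\tilde F_0$ such that:

- $\tilde K$ is diagonal and symmetric in its two arguments;
- $\tilde K$ and $\tilde F$ are even in each argument;
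- $\|\tilde K-K\|_{C^2}+\|\tilde F-F\|_{C^2}+|\tilde F_0-F_0|\le h^{2d+7}$.

By (3), the degrees above $L^2$ contribute less than any power of $h$ to these norms. The losses in Theorems 1 and 2 are therefore admissible. We prove the theorems for every admissible $\Phi$.

Write $V_r=(V_r^a,V_r^w)=m\nabla_{(a_r,w_r)}\Phi$, and set

$$
\alpha^2=\frac1m\sum_r|a_r|^2,\qquad G^2=\frac1m\sum_r|V_r|^2,\qquad X=\|\nabla e\|_2,\qquad Z=\|\varphi\|_1 .
$$

A subscript $k$ denotes the value at the $k$th iterate $W_k$. Finally, let $R=h^{-(d+1)}$ and $\Omega=\{W:\max_r|a_r|<R\}$.

## B Gradient descent cannot expand volume for long

We first compute the Laplacian of the loss on $\mathcal M$. This step uses rotation invariance.

**Lemma 1.** On $\Omega$, we have $|\Phi-\frac12\|e\|_2^2|\le h^4$, $\;|V_r^a-\varphi(w_r)|\le h^4/R$, and

$$
\Delta_{\mathcal M}\Phi\le-X^2+CZ+C(1+\alpha^2)h^2 .
$$

*Proof.* Replacing $\Phi$ by $\frac12\|e\|_2^2$ changes its value and its Laplacian by at most $CR^2h^{2d+7}\le h^4$. It changes $V_r^a$ by at most $CRh^{2d+7}\le h^4/R$. For the loss $\frac12\|e\|_2^2$, we have $V_r^a=\varphi(w_r)$.

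Since $e$ is affine in each $a_r$, the product rule gives

$$
\Delta_{\mathcal M}\tfrac12\|e\|_2^2=\langle\nu,\Delta\varphi\rangle+\sum_r\|\nabla_{(a_r,w_r)}e\|_2^2 .
$$

By (7) and (5), the sum is at most $C(1+\alpha^2)h^{-(d+1)}/m\le C(1+\alpha^2)h^2$. Because $\Delta$ commutes with $JT$,

$$
\langle\nu,\Delta\varphi\rangle=\langle e,\Delta e\rangle+\langle\Delta f,\varphi\rangle\le-X^2+CZ.\qquad\square
$$

Let $U:\mathcal M\to\mathcal M$ be the update (4), and let $\operatorname{Jac}U$ be its absolute Jacobian determinant.

**Lemma 2.** The map $U$ is injective on $\Omega$, where it satisfies

$$
m^{-1}\log\operatorname{Jac}U\ge\eta\big(X^2-CZ-C(1+\alpha^2)h^2\big). \tag{8}
$$

If $\max_r|a_r|\le R/2$, then

$$
\Phi(U(W))\le\Phi(W)-\tfrac\eta2G(W)^2. \tag{9}
$$

*Proof.* Regard $V=(V_r)_r$ as a map into the ambient Euclidean space. By (6), there is $\Lambda=CR^2h^{-(d+1)}$ such that, on $\Omega$,

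$$
|V_r|\le\Lambda,\qquad \|\partial V_r/\partial(a_{r'},w_{r'})\|\le\Lambda(\mathbf 1_{\{r=r'\}}+1/m).
$$

Thus $DV$ has norm at most $2\Lambda$, both in the Euclidean norm and in the maximum norm over neurons. By (5), $\eta\Lambda^2\le Ch^3$.

Since $V_r^w\perp w_r$, the denominator in (4) is $(1+\eta^2|V_r^w|^2)^{1/2}$. Therefore, in either norm,

$$
DU(v)=v-\eta DV(v)+\mathcal O(\eta^2\Lambda^2|v|)
$$

for tangent vectors $v$. The set $\Omega$ is a product of balls and spheres, on which geodesic and chordal distances are comparable. So $U-\mathrm{Id}$ has Lipschitz constant at most $C\eta\Lambda<1$ in the maximum norm, and $U$ is injective.

Let $H$ be the Riemannian Hessian of $m\Phi$. Then $\langle v,DV(v)\rangle=\langle v,Hv\rangle$, so

$$
DU^\top DU=\mathrm{Id}-2\eta H+\mathcal O(\eta^2\Lambda^2)
$$

in operator norm. Taking half the logarithm of the determinant gives

$$
\log\operatorname{Jac}U=-\eta m\Delta_{\mathcal M}\Phi+\mathcal O(m\eta^2\Lambda^2).
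$$

Lemma 1 now yields (8).

The update moves $w_r$ along a geodesic in the direction $-V_r^w$, by the angle $\arctan(\eta|V_r^w|)\in[\frac34\eta|V_r^w|,\eta|V_r^w|]$. If $\max_r|a_r|\le R/2$, the geodesic from $W$ to $U(W)$ stays in $\Omega$. By Taylor's formula, $\Phi$ changes by at most $-\frac34\eta G^2+\Lambda\eta^2G^2$, which proves (9). $\square$

Partition $\mathbb S$ into at most $Ch^{-(d-1)}$ cells of positive measure and diameter at most $h$. Let $\mathcal E$ be the family of nonempty unions of cells, so that $|\mathcal E|\le e^m$. Let $\rho_k(E)$ be the fraction of hidden weights that lie in $E$ at iteration $k$. We measure the length of the trajectory by

$$
P_k=1+\sum_{j<k}\eta G_j .
$$

The triangle inequality gives $\alpha_j\le CP_k$ for $j\le k$.

**Lemma 3.** With probability at least $1-\frac12e^{-L}$, we have $\|J\nu_0-\bar a\|_2\le h$, and the following hold whenever $t_k\le h^{-2}$. The iterate $W_k$ satisfies $\max_r|a_r|\le R/2$ and $\Phi_k+\|e_k\|_2\le C$, and

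$$
\sum_{j<k}\eta X_j^2+\rho_k(E)\log\frac1{\sigma(E)}\le CP_k^2+C\sum_{j<k}\eta Z_j,\qquad E\in\mathcal E. \tag{10}
$$

*Proof.* Let $B$ be the set of initializations with $\|J\nu_0-\bar a\|_2\le h$. By (7), the expected square of this norm is at most $Ch^{-(d-1)}/m\le Ch^4$. Resampling one neuron changes the norm by at most $Ch^{-(d-1)/2}/m$. McDiarmid's inequality gives $\mathbb P(B^c)\le e^{-cL^2}$.

On $B$, the initial loss is at most $C$. As long as $\max_r|a_r|\le R/2$, inequality (9) keeps $\Phi$ and $\|e\|_2$ bounded, so $|V_r^a|\le Ch^{-(d-1)/2}$. Over a time $h^{-2}$, this gives $|a_r|\le Ch^{-(d+3)/2}\le R/2$. Induction proves the asserted bounds on the iterates. In particular, $U^k$ is injective on $B$.

Give $\mathcal M$ the product of Lebesgue measure and $\sigma$. The initial density is $\mu_0=(2\kappa)^{-qm}$ on its support. Define a second probability density by

$$
\mu(W)=\frac1{|\mathcal E|}\sum_{E\in\mathcal E}\prod_{r=1}^m\frac{e^{-|a_r|^2/2}}{(2\pi)^{q/2}}\left(\frac12+\frac{\mathbf 1_E(w_r)}{2\sigma(E)}\right).
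$$

A change of variables gives

$$
\mathbb E\big[\mathbf 1_B\,\mu_0^{-1}\mu(W_k)\operatorname{Jac}U^k(W_0)\big]=\int_{U^k(B)}\mu\le1 .
$$

By Markov's inequality, on $B$ and outside an event of probability $e^{-m}$,

$$
\log\operatorname{Jac}U^k(W_0)+\log\mu(W_k)\le Cm .
$$

For every $E\in\mathcal E$, keeping one term of $\mu$ shows that

$$
m^{-1}\log\mu(W_k)\ge\rho_k(E)\log\frac1{\sigma(E)}-\frac{\alpha_k^2}2-C .
$$

Summing (8) along the trajectory and using $h^2t_k\le1$ proves (10). A union bound over $k\le L^{6d+11}$ finishes the proof. $\square$

From now on we work on the event of Lemma 3 and consider only iterates with $t_k\le h^{-2}$. In particular, $Z\le C$ and the loss is nonincreasing.

## C Estimating the residual

Let $u=J^2\nu^0$ be the smoothed density of the anchor block. Since $f$ is Lipschitz,

$$
u=\varphi^0+J^2f^0,\qquad \|J^2f^0-f^0\|_\infty\le Ch,\qquad |J^2f^0|\ge4b. \tag{11}
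$$

Define the fitted set, the overlap, and the local oscillation by

$$
\mathcal F=\{|\varphi^0|\le b\},\qquad I=\int|u||\varphi|\,d\sigma,\qquad \omega(x)=\sup_{\operatorname{dist}(x,w)\le2h}|\varphi(x)-\varphi(w)| .
$$

The next lemma shows that a small gradient forces a small overlap.

**Lemma 4.** We have $\|\nabla\varphi\|_2\le CX$, $\;\|\omega\|_2\le ChX$, and $I\le\alpha G+ChX+h^4$.

*Proof.* The operator $J$ commutes with the rotation fields $x_i\partial_j-x_j\partial_i$, and the squares of these derivatives sum to the squared gradient. Hence $|\nabla\varphi|\le J|\nabla Te|$, and $\|\nabla Te\|_2\le CX$. This proves the first bound. It also shows that $\omega(x)$ is at most $Ch$ times the average of $|\nabla Te|$ over the cap of radius $3h$ about $x$, which proves the second.

The kernel of $J^2$ is nonnegative, has unit mass, and vanishes beyond distance $2h$. Since $\varphi$ is even, $(|\varphi|-\omega)_+\le|\varphi(w_r)|$ within distance $2h$ of $\pm w_r$. Thus, by Lemma 1,

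$$
\int|u|\,(|\varphi|-\omega)_+\,d\sigma\le\frac1m\sum_r|a_r||\varphi(w_r)|\le\alpha G+h^4 .
$$

The remaining part of $I$ is at most $\|u\|_2\|\omega\|_2\le ChX$. $\square$

We now show that fitting the anchor on a fixed portion of the sphere controls the whole residual.

**Lemma 5.** For all $\gamma,\delta>0$ there is $C_{\gamma,\delta}$ such that $\sigma(\mathcal F)+I\ge\gamma$ implies

$$
Z\le\delta X^2+C_{\gamma,\delta}(\alpha G+h^2). \tag{12}
$$

Moreover, we always have

$$
\|e^0\|_2^2\ge\|f^0\|_2^2-C\big(\sigma(\mathcal F)+I+h\big). \tag{13}
$$

*Proof.* We use the $L^1$ Poincaré inequality on the sphere,

$$
\iint|v(x)-v(x')|\,d\sigma\,d\sigma\le C\|\nabla v\|_1. \tag{14}
$$

Let $\mathcal U=\{|\varphi^0|\ge2b\}$. Outside $\mathcal U$, (11) gives $|u|\ge2b$. Hence

$$
\int_{\mathcal U^c}|\varphi|\,d\sigma\le CI,\qquad \sigma\{b<|\varphi^0|<2b\}\le CI. \tag{15}
$$

Apply (14) to $v=\min\{(|\varphi^0|-b)_+,b\}$. This function equals $0$ on $\mathcal F$ and $b$ on $\mathcal U$. Its gradient vanishes almost everywhere outside $\{b<|\varphi^0|<2b\}$. By Cauchy–Schwarz,

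$$
\sigma(\mathcal F)\,\sigma(\mathcal U)\le CX\sqrt I. \tag{16}
$$

Put $z=\sigma(\mathcal U)+I$. By (15),

$$
\sigma\{|\varphi|>1\}\le Cz,\qquad Z\le Cz+\|(|\varphi|-1)_+\|_1 .
$$

If $\sigma\{|\varphi|>1\}\le\frac12$, then (14) bounds the last norm by $CX\sqrt z$. Otherwise $z\ge c$, and $Z\le C$ implies $Z\le Cz$. In both cases,

$$
Z\le C(z+X\sqrt z). \tag{17}
$$

If $\sigma(\mathcal F)\ge\gamma/2$, then (16) gives $z\le C_\gamma(I+X\sqrt I)$. If $I\ge\gamma/2$, the same bound follows from $\sigma(\mathcal U)\le1$. Now apply Young's inequality successively to (17), to this bound on $z$, and to the term $ChX$ in Lemma 4. Choosing each coefficient of $X^2$ small enough gives (12).

For (13), note that $|u|\le C$ on $\mathcal F$ and $|u|\le|u||\varphi|/b$ elsewhere. So $\|u\|_1\le C(\sigma(\mathcal F)+I)$. Since $\varphi^0=Je^0$,

$$
\|e^0\|_2^2\ge\|u-J^2f^0\|_2^2\ge\|f^0\|_2^2-Ch-C\|u\|_1.\qquad\square
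$$

The last estimate recovers the loss from $X$ and $Z$. Set $D=2(s_*-s)+d-1$ and $\theta=(D+2)/(D+4)<1$.

**Lemma 6.** For $1\le N\le L$,

$$
\|e\|_2^2\le CN^DZ^2+X^2/N^2. \tag{18}
$$

Consequently, $\Phi^\theta\le C(X^2+Z+h^2)$.

*Proof.* The degrees above $N$ contribute at most $X^2/N^2$. On even degrees up to $N$, the multiplier of $JT$ is at least $cN^{s-s_*}$. By the addition formula for spherical harmonics, the projection of $\varphi$ onto these degrees has $L^2$ norm at most $CN^{(d-1)/2}Z$. This proves (18).

Let $Q=X^2+Z+h^2$. If $Q>1$, the second claim follows from $\Phi\le C$. Otherwise, $N=Q^{-1/(D+2)}$ lies in $[1,L]$, and (18) gives $\|e\|_2^2\le CQ^{1/\theta}$. We conclude by Lemma 1 and $h^4\le Q^2\le Q^{1/\theta}$. $\square$

## D The convergence of neural network training

We first verify the hypothesis of Lemma 5 along the trajectory.

**Lemma 7.** There is a constant $\gamma>0$ such that $\sigma(\mathcal F_k)+I_k\ge\gamma$ whenever $1\le t_k\le h^{-2}$.

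*Proof.* By (13), Lemma 1, and monotonicity of the loss, it suffices to find an iterate with $t_j\le1$ and

$$
2\Phi_j\le\|f^0\|_2^2-c. \tag{19}
$$

In Theorem 2, the bound $\|J\nu_0-\bar a\|_2\le h$ shows that twice the initial loss is at most $\|g\|_{H^s}^2+Ch$. Since $\|f^0\|_2=\beta$, (19) holds at $j=0$.

In Theorem 1, $f^0=f$, and twice the initial loss is at most $\|f\|_2^2+Ch$. Let $\delta_0\in(0,1)$ be a constant to be chosen. If $\sum_{t_j<1}\eta G_j^2\ge\delta_0$, then (9) gives (19) at time $1$.

Suppose instead that this sum is below $\delta_0$. Then $P_k\le2$ for $t_k\le1$, and (10) gives

$$
\sum_{t_j<1}\eta X_j^2\le C_1,\qquad \rho_k(E)\log\frac1{\sigma(E)}\le C_1\quad(t_k\le1,\ E\in\mathcal E),
$$

where $C_1$ does not depend on $\delta_0$. Choose $j$ with $t_j<1$, $G_j^2\le3\delta_0$, and $X_j^2\le3C_1$.

If $\delta_0$ is small, Lemma 1 shows that at least half of the neurons satisfy $|\varphi_j(w_r)|\le b/2$. Let $E$ be the union of the cells that contain them. Then $\rho_j(E)\ge\frac12$, so $\sigma(E)\ge e^{-2C_1}$. On $E$ we have $|\varphi_j|\le b/2+\omega_j$. By Lemma 4,

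$$
\sigma(\mathcal F_j)\ge e^{-2C_1}-Ch^2\ge\tfrac12e^{-2C_1}.
$$

Lemma 5 therefore applies at this iterate. For every $\delta>0$ it gives

$$
Z_j\le3C_1\delta+C_\delta(\sqrt{\delta_0}+h^2).
$$

Insert this in (18). Choose first a large constant $N$, then a small $\delta$, and then a small $\delta_0$. For small $h$, we obtain $\|e_j\|_2^2\le b^2\le\|f\|_2^2/25$, which implies (19). $\square$

*Proof of Theorems 1 and 2.* Take $E=\mathbb S$ in (10). For $t_j<1$, use $Z_j\le C$. For $t_j\ge1$, use (12), with $\delta$ small enough to absorb the resulting sum of $X_j^2$ into the left side. Since $\sum_{j<k}\eta\alpha_jG_j\le CP_k^2$ and $h^2t_k\le1$, we obtain

$$
\sum_{j<k}\eta\,(X_j^2+Z_j+h^2)\le CP_k^2 .
$$

Lemma 6 and monotonicity of the loss now give

$$
t_k\Phi_k^\theta\le CP_k^2. \tag{20}
$$

It remains to bound $P_k$. Because $\theta<1$, inequality (9) implies

$$
\sum_{j<k}\eta G_j^2\Phi_j^{-\theta}\le2\sum_{j<k}(\Phi_j-\Phi_{j+1})\Phi_j^{-\theta}\le2\int_0^{\Phi(W_0)}z^{-\theta}\,dz\le C. \tag{21}
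$$

Terms with $\Phi_j=0$ have $G_j=0$ and are omitted. For $t_j\ge1$, (20) gives

$$
\log P_{j+1}-\log P_j\le\frac{\eta G_j}{P_j}\le C\eta\,G_j\Phi_j^{-\theta/2}\,t_j^{-1/2}.
$$

At time $1$ we have $P\le C$, by (9) and Cauchy–Schwarz. Summing, and using Cauchy–Schwarz with (21), we find

$$
\log P_k\le C\sqrt{1+\log t_k},\qquad t_k\ge1 .
$$

So $P_k$ grows more slowly than any power of $t_k$. Fix $\xi\in(1,1/\theta)$. Then (20) yields

$$
\Phi_k\le Ct_k^{-\xi},\qquad 1\le t_k\le h^{-2}. \tag{22}
$$

This proves the loss bounds in both theorems. By Lemma 1, it also gives $\|e_k\|_2^2\le C/t_k$.

Between times $2^i$ and $2^{i+1}$, inequalities (9) and (22) show that $P$ increases by at most $C2^{i(1-\xi)/2}$. These increments are summable, so $P_k\le C$ and $\alpha_k\le C$.

We next bound the odd part of $\mathcal N_k$, which is $\frac1{2m}\sum_ra_rw_r^\top x$. Multiply the initial hidden weights by independent random signs. This does not change their law. Since $\Phi$ is even in each $w_r$, it multiplies all later hidden weights by the same signs and leaves the output weights unchanged. By Hoeffding's inequality over the signs, each entry of $m^{-1}\sum_ra_rw_r^\top$ exceeds $h\alpha_k$ in absolute value with probability at most $2e^{-mh^2/2}$. After a union bound, outside a further event of probability $\frac12e^{-L}$, the odd part is at most $Ch$ at every iterate.

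For Theorem 1, put $\psi_x(w)=|w^\top x|/2$. The even part of $\mathcal N_k-g$ at $x$ is $\langle\psi_x,\nu_k-f\rangle$, and

$$
|\langle\psi_x,\nu_k-f\rangle|\le|\langle\psi_x,e_k\rangle|+\|\psi_x-J\psi_x\|_\infty(\alpha_k+\|f\|_1)\le\|e_k\|_2+Ch .
$$

Since $h\le t_k^{-1/2}$, the uniform bound follows.

For Theorem 2 with $s\ge0$, the even degrees up to $L$ of $\mathcal N_k^1-g$ have $L^2$ norm at most $\|e_k\|_2$. The function $\mathcal N_k^1-g$ has Lipschitz constant at most $\alpha_k+C\le C$, so its degrees above $L$ have norm at most $Ch$. Together with the bound on the odd part, this completes the proof. $\square$

## E Loss functions computed from nonuniform data

*Proof of Theorem 3.* It suffices to show that the modified losses are admissible. They arise from the original ones by replacing $\hat f_{\ell,p}$ with a vector $\tilde f_{\ell,p}$, and $Y_{\ell,p}$ in (2) with a function $\tilde Y_{\ell,p}$. Only even degrees $\ell\le L^2$ occur. The number of terms, the norms $\|Y_{\ell,p}\|_{C^2}$, and the factors $|\lambda_\ell|^{-1}$ are all bounded by powers of $L$ that depend only on $d$. Below, $M_0=M_0(d)$ denotes a sufficiently large exponent.

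The Voronoi rule integrates a Lipschitz function with error at most $\varrho$ times its Lipschitz constant. Hence

$$
|\tilde f_{\ell,p}-\hat f_{\ell,p}|\le CL^{M_0}\varrho .
$$

In case (a), $\tilde Y_{\ell,p}=Y_{\ell,p}$. In case (b),

$$
\tilde Y_{\ell,p}(w)=\lambda_\ell^{-1}\sum_ic_iY_{\ell,p}(x_i)\,\mathrm{ReLU}_\tau(w^\top x_i).
$$

This function is smooth, and it is even because the data are symmetric. The first three derivatives of $\mathrm{ReLU}_\tau$ are $\mathcal O(\tau^{-2})$. Replacing the sum by an integral therefore changes $\tilde Y_{\ell,p}$ by at most $CL^{M_0}\varrho\tau^{-2}$ in $C^2$.

By Funk–Hecke, the resulting function is $(\lambda_\ell^\tau/\lambda_\ell)Y_{\ell,p}$, where $|\lambda_\ell^\tau-\lambda_\ell|\le\|\mathrm{ReLU}_\tau-\mathrm{ReLU}\|_\infty\le\tau$. Thus

$$
\|\tilde Y_{\ell,p}-Y_{\ell,p}\|_{C^2}\le CL^{M_0}(\tau+\varrho\tau^{-2})\le CL^{M_0-M}.
$$

For $M$ large in terms of $d$, these changes and the cutoff at $L^2$ together perturb the coefficients in (6) by at most $h^{2d+7}$. The losses are admissible, and Appendix D applies. Finally, in case (b), the rounded NN differs uniformly from the ReLU NN with the same weights by at most $\tau\alpha_k\le Ch$. $\square$

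*Proof of Corollary 1.* Since $g$ is an even interpolant, $\tilde g$ exists and $\|\tilde g\|_{H^{d+3}}\le A$. The density of $(1,\tilde g)$ has first coordinate $1/\lambda_0$. Theorem 1 therefore gives $\|\mathcal N_k^1-\tilde g\|_\infty\le C/L$ at time $L^2$, with constants that do not depend on the data. The function $g-\tilde g$ has Lipschitz constant at most $CA$ and vanishes at every $x_i$, which proves the claim. $\square$
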